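# Simultaneous perturbation of all constraint data in chance-constrained programs with separately convex constraints

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 90C15, 90C31.

*Key words and phrases.* Chance constraints, quantitative stability, graphical convergence, separate convexity.

## Abstract

We study chance-constrained programs whose probability measure, random set mapping, deterministic constraint set and probability level are perturbed simultaneously. The random set mappings need not have convex graphs: a description by separately convex inequalities suffices. For convex original data we identify a constraint qualification that is necessary and sufficient for stability and requires no density. It yields local error estimates which are linear in the Hausdorff distance of the graphs and have an optimal modulus in the integrated set distance. For nonconvex original data in the same class, we give a criterion for stability and obtain rates under an error bound.

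## 1 Introduction

Consider the program

$$(P)\qquad \min\{g(x)\mid x\in X,\ \mu(H(x))\ge p\}.$$

Here $g:\mathbb R^m\to\mathbb R$ is continuous, $X\subseteq\mathbb R^m$ and the graph of $H:\mathbb R^m\rightrightarrows\mathbb R^s$ are closed, $\mu$ is a probability measure on $\mathbb R^s$, and $p\in(0,1)$. In an application, all four constraint data may be inexact at once.

Most stability results concern $\mu$. Qualitative results based on weak convergence go back to Salinetti [13] (see also [8, 16]), and estimates in terms of discrepancies are proved in [12, 4, 5]. More recently, Tian and Royset [14] obtained rates for general perturbations of $\mu$ after relaxing the perturbed program. Van Ackooij et al. [15] proved convergence of probability functions for a scheme of inner approximations of the random inequality system.

The closest work is that of Henrion [3], who varies each of the four data while the other three are fixed. His results on $X$ and $H$ (Theorems 6 and 8 there) are qualitative. They require convex original data, a density for $\mu$, and a point $\hat x\in X\cap\operatorname{int}\operatorname{dom}H$ with $\mu(H(\hat x))>p$. The perturbations of $H$ must have convex graphs, and Example 9 of [3] shows that some restriction is needed. Convexity of the graph, however, generally fails as soon as a coefficient of $x$ in a linear constraint becomes random.

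Our main result, Theorem 4, contains both theorems and strengthens them as follows.

- The perturbations of $H$ may be given by inequalities that are only separately convex, for instance bilinear. Only the graphs have to converge, not the functions describing them.
- All four data vary simultaneously, the measure in the weak topology.
- The density is dropped, and the constraint qualification becomes $\mu(\operatorname{int}H(\hat x))>p$. This condition is exact: if it fails, arbitrarily small convex perturbations make $(P)$ infeasible.
- Feasible sets obey local error estimates. These carry over to localized optimal values for locally Lipschitzian $g$, and to localized solutions under an additional growth condition. The dependence on the graph metric of [3] is optimal for every $r$-concave measure that is not a Dirac measure.

Theorem 2 and Proposition 3 treat original data that are themselves nonconvex, with $H$ in the same class as its perturbations. The main tool is a cancellation law for sublevel sets of separately convex functions, proved in the appendix. We do not supersede the discrepancy estimates of [12, 4, 5] for perturbations of $\mu$ alone, which use a different metric and a weaker constraint qualification.

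## 2 Notation and basic assumptions

### 2.1 Stability concepts

The norm $\|\cdot\|$ and the distance $d$ are Euclidean, $B(w,\rho)$ is a closed ball, and $B_\rho:=B(0,\rho)$. Set limits are taken in the sense of Painlevé and Kuratowski. A multifunction $M$ is *closed* at $a$ if $\operatorname{Limsup}_nM(a_n)\subseteq M(a)$ whenever $a_n\to a$. It is *upper semicontinuous* at $a$ if every open set containing $M(a)$ contains $M(a')$ for all $a'$ near $a$.

### 2.2 Data spaces and metrics

Let $\mathcal D$ consist of all $D'=(\nu,G,Y,q)$ such that $\nu$ is a Borel probability measure on $\mathbb R^s$, the sets $\operatorname{Gph}G\subseteq\mathbb R^{m+s}$ and $Y\subseteq\mathbb R^m$ are nonempty and closed, and $q\in(0,1)$. The original data are $D=(\mu,H,X,p)\in\mathcal D$. We put

$$\Phi(D'):=\{y\in Y\mid\nu(G(y))\ge q\},\qquad \varphi(D'):=\inf_{\Phi(D')}g,\qquad\Psi(D'):=\operatorname*{argmin}_{\Phi(D')}g.$$

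For open $Q$, replacing $\Phi(D')$ by $\Phi(D')\cap\operatorname{cl}Q$ defines $\varphi_Q$ and $\Psi_Q$.

As in [3], we write $D\in\mathcal D^c$ if $X$ and $\operatorname{Gph}H$ are convex and $\mu$ is $r$-concave for some $r<0$. The latter means that

$$\mu^r((1-\lambda)A_0+\lambda A_1)\le(1-\lambda)\mu^r(A_0)+\lambda\mu^r(A_1)\qquad(\lambda\in[0,1])\tag{1}$$

for convex Borel sets $A_0,A_1$ of positive measure whose combination is a Borel set.

We now define the admissible random set mappings. We write $G\in\mathcal M^k$ if $\operatorname{Gph}G=\{f\le0\}$ for a continuous $f:\mathbb R^{m+s}\to\mathbb R$ with the following property. There is an orthogonal decomposition $\mathbb R^{m+s}=E_1\oplus\dots\oplus E_k$ such that

$$f(u)<f(w)\ \Longrightarrow\ f(w)<f(v)\tag{2}$$

whenever $u-v$ lies in one of the $E_i$ and $w=\theta u+(1-\theta)v$ with $\theta\in(0,1)$. The decomposition may depend on $G$ and may contain trivial subspaces. We set $\mathcal D^k:=\{D'\in\mathcal D\mid G\in\mathcal M^k\}$, with no restriction on $\nu$ or $Y$.

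Condition (2) holds if $f$ is *separately convex*, that is, convex on every translate of every $E_i$. For a fixed decomposition it passes to attained pointwise maxima, as one sees by applying it to a function active at $w$. Hence $\mathcal M^2$ contains every finite system $f_j(x,z)\le0$ with continuous $f_j$ that are convex in $x$ and convex in $z$. Taking $f=d(\cdot,\operatorname{Gph}G)$ shows that

$$\mathcal D^c\subseteq\mathcal D^1\subseteq\mathcal D^2\subseteq\cdots.$$

Measures are compared in the Prokhorov metric $d_P$, which metrizes weak convergence. If $d_P(\nu,\mu)<\varepsilon$, then $\nu(A)\le\mu(A+B_\varepsilon)+\varepsilon$ for all closed $A$, and likewise with $\mu$ and $\nu$ interchanged. For sets and multifunctions we use the distances of [3] (see [11, Ch. 4]):

$$\delta_\rho(A,A'):=\max_{w\in B_\rho}|d(w,A)-d(w,A')|,\qquad\delta(A,A'):=\int_0^\infty\delta_\rho(A,A')e^{-\rho}d\rho,$$

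and $\tau(G,H):=\delta(\operatorname{Gph}G,\operatorname{Gph}H)$. The metric $\delta$ describes set convergence, and $\mathcal D$ carries the product topology.

With $T(\rho):=\mu\{z\mid\|z\|>\rho\}$ and $R>0$, we measure the size of a perturbation by

$$\Delta_R(D'):=\inf_{\rho\ge0}\max\big\{d_P(\nu,\mu),\ \delta_{R+\rho+1}(\operatorname{Gph}G,\operatorname{Gph}H),\ T(\rho),\ \delta_R(Y,X),\ |q-p|\big\}.$$

Letting $\rho\to\infty$ shows that $\Delta_R(D')$ is at most the maximum of $d_P(\nu,\mu)$, $|q-p|$ and the Hausdorff distances between the graphs and between $Y$ and $X$. Since $\delta_\rho$ is nondecreasing in $\rho$, we have $\delta_\rho\le e^\rho\delta$, and therefore also

$$\Delta_R(D')\le e^{R+1}\max\{d_P(\nu,\mu),\ \omega(\tau(G,H)),\ \delta(Y,X),\ |q-p|\},\tag{3}$$

where

$$\omega(t):=\inf_{\rho\ge0}\max\{te^\rho,T(\rho)\}.$$

As $\omega(t)\to0$ for $t\downarrow0$, convergence $D_n\to D$ implies $\Delta_R(D_n)\to0$ for every $R$.

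## 3 Joint Stability of Solutions and Optimal Values

We first reduce all perturbations to one scalar parameter. Let

$$\sigma(w):=d(w,\operatorname{Gph}H)-d(w,\mathbb R^{m+s}\setminus\operatorname{Gph}H)$$

be the signed distance to the graph. It is 1-Lipschitzian. If the graph is convex, then $\sigma(w)=\sup_{\|a\|=1}\inf_{u\in\operatorname{Gph}H}\langle a,w-u\rangle$ is convex. (If the graph is the whole space, then $\sigma\equiv-\infty$, which causes no difficulty below.) For $t\in\mathbb R$ put

$$H_t(x):=\{z\mid\sigma(x,z)\le t\},\qquad F_t:=\{x\in X\mid\mu(H_t(x))\ge p-t\},$$

$$H^\circ(x):=\{z\mid(x,z)\in\operatorname{int}\operatorname{Gph}H\},\qquad\Phi^\circ:=\{x\in X\mid\mu(H^\circ(x))>p\}.$$

The sets $F_t$ increase with $t$, and $F_0=\Phi(D)$. Since $H_t(x)\uparrow H^\circ(x)$ as $t\uparrow0$, we have $\bigcup_{t<0}F_t=\Phi^\circ$.

Moreover, $t\mapsto F_t$ has a closed graph. Indeed, let $x_n\in F_{t_n}$ and $(x_n,t_n)\to(x,t)$. For $t'>t$ we eventually have $H_{t_n}(x_n)\subseteq H_{t'}(x)$, so $\mu(H_{t'}(x))\ge p-t$, and we may let $t'\downarrow t$. In particular, all feasible sets are closed.

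Shrinking or enlarging the sets $H(x)$ to absorb a change of measure is a familiar device (cf. [2, 14]). The essential point of the next proposition is that the same device absorbs graphical perturbations in $\mathcal M^k$.

**Proposition 1** *Let $\kappa:=5k^{3/2}+2$, $D'\in\mathcal D^k$ and $\Delta_R(D')<\varepsilon\le1/\kappa$. Then the set*

$$C(D',\varepsilon):=\{y\in Y\mid\mu(G(y)+B_\varepsilon)\ge p-2\varepsilon\}$$

*contains $\Phi(D')$, and*

$$C(D',\varepsilon)\cap B_R\subseteq F_{\kappa\varepsilon}+B_\varepsilon,\tag{4}$$

$$F_{-\kappa\varepsilon}\cap B_R\subseteq\Phi(D')+B_\varepsilon.\tag{5}$$

**Proof.** Fix $\rho$ such that all five terms in the definition of $\Delta_R(D')$ are below $\varepsilon$. For $y\in\Phi(D')$ we have $\mu(G(y)+B_\varepsilon)\ge q-\varepsilon\ge p-2\varepsilon$, which is the first assertion.

Let $y\in C(D',\varepsilon)\cap B_R$, and choose $x\in X$ with $\|x-y\|\le\varepsilon$. The set $A:=(G(y)+B_\varepsilon)\cap B_\rho$ satisfies $\mu(A)\ge p-3\varepsilon$. Each $z\in A$ is within $\varepsilon$ of some $z'\in G(y)$. Since $\|(y,z')\|\le R+\rho+1$, we get $\sigma(y,z')\le\varepsilon$ and hence $\sigma(x,z)\le3\varepsilon$. Thus $x\in F_{3\varepsilon}\subseteq F_{\kappa\varepsilon}$, which proves (4).

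Now let $x\in F_{-\kappa\varepsilon}\cap B_R$, choose $y\in Y$ with $\|y-x\|\le\varepsilon$, and put $A:=H_{-\kappa\varepsilon}(x)\cap B_\rho$. Consider $z\in A+B_\varepsilon$. Every $u\in B((y,z),5k^{3/2}\varepsilon)$ is within $\kappa\varepsilon$ of a point of $\{x\}\times A$. Consequently $\sigma(u)\le0$ and $\|u\|\le R+\rho+1$, so that $d(u,\operatorname{Gph}G)\le\varepsilon$. Lemma 5 of the appendix yields $z\in G(y)$. It follows that

$$\nu(G(y))\ge\nu(A+B_\varepsilon)\ge\mu(A)-\varepsilon\ge p+(\kappa-2)\varepsilon\ge q.$$

Hence $y\in\Phi(D')$, which proves (5). ■

Together with the properties of $F_t$, Proposition 1 gives

$$\operatorname{cl}\Phi^\circ\subseteq\operatorname*{Liminf}_n\Phi(D_n)\subseteq\operatorname*{Limsup}_n\Phi(D_n)\subseteq\Phi(D)\qquad\text{whenever }\mathcal D^k\ni D_n\to D.\tag{6}$$

From now on $k\ge1$ is arbitrary but fixed, and **the mappings $\Phi,\Psi,\varphi,\Psi_Q,\varphi_Q$ are restricted to $\mathcal D^k$**.

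### 3.1 Stability for nonconvex original data

Given Proposition 1, the passage to optimal values and solutions follows the usual pattern of parametric optimization (cf. [7, 12]).

**Theorem 2** *Let $D\in\mathcal D^k$, and suppose that*

*1. $\Psi(D)\cap\operatorname{cl}\Phi^\circ\ne\emptyset$.*

*Then $\Psi$ is closed and $\varphi$ is upper semicontinuous at $D$.*

*2. Suppose further that $\Psi(D)\subseteq Q\subseteq B_R$ with $Q$ open.*

*Then $\Psi_Q$ has nonempty values near $D$ and is upper semicontinuous at $D$, and $\varphi_Q$ is continuous at $D$.*

*3. Suppose further that $g$ is locally Lipschitzian and that, for some $\ell,t_0>0$ and some neighbourhood $V$ of $\Psi(D)$,*

$$d(x,F_{-t})\le\ell t\qquad(0<t\le t_0,\ x\in F_t\cap V).\tag{7}$$

*Then there is $L>0$ such that, for all $D'\in\mathcal D^k$ near $D$,*

$$|\varphi_Q(D')-\varphi(D)|\le L\,\Delta_R(D').\tag{8}$$

*4. Suppose further that $g(x)\ge\varphi(D)+c\,d(x,\Psi(D))^\beta$ on $\Phi(D)\cap Q$, where $c>0$ and $\beta\ge1$.*

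*Then there is $L>0$ such that, for all $D'\in\mathcal D^k$ near $D$,*

$$\sup\{d(y,\Psi(D))\mid y\in\Psi_Q(D')\}\le L\,\Delta_R(D')^{1/\beta}.\tag{9}$$

*Conversely, let $\operatorname{Gph}H$ be the closure of its interior, and let $\emptyset\ne\Psi(D)\subseteq Q$ with $Q$ bounded and open. Then condition 1 is necessary for upper semicontinuity of $\varphi_Q$ at $D$.*

**Proof.** Let $\bar x\in\Psi(D)\cap\operatorname{cl}\Phi^\circ$ and $D_n\to D$. By (6), there are $x_n\in\Phi(D_n)$, for large $n$, with $x_n\to\bar x$. Hence $\limsup_n\varphi(D_n)\le\varphi(D)$. A cluster point of points $y_n\in\Psi(D_n)$ is feasible by (6), and it is optimal because $g(y_n)\le g(x_n)$. This proves the first statement.

Under condition 2, $x_n\in Q$ for large $n$, so $\Psi_Q(D_n)\ne\emptyset$ by compactness. Any sequence $y_n\in\Psi_Q(D_n)$ is bounded and, as before, has all its cluster points in $\Psi(D)$. This gives the second statement.

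Under condition 3, put $L_0:=1+\ell\kappa$ and let $M$ be a Lipschitz constant of $g$ on $B_R$. As $\Psi(D)$ is compact, there is $\eta>0$ with $\Psi(D)+B_{2\eta}\subseteq Q\cap V$. For $D'$ near $D$ we have $\emptyset\ne\Psi_Q(D')\subseteq\Psi(D)+B_\eta$, and we can choose $\varepsilon$ with

$$\Delta_R(D')<\varepsilon<\min\{1/\kappa,\ t_0/\kappa,\ \eta/L_0\}.$$

Applying (7) to $\bar x$ with $t=\kappa\varepsilon$, and then (5), we find a point of $\Phi(D')\cap Q$ within $L_0\varepsilon$ of $\bar x$. For $y\in\Psi_Q(D')$, applying (4) and then (7) gives $x'\in\Phi(D)\cap Q$ with $\|x'-y\|\le L_0\varepsilon$. Therefore

$$\varphi(D)\le g(x')\le\varphi_Q(D')+ML_0\varepsilon\le\varphi(D)+2ML_0\varepsilon.$$

Under condition 4 this also yields $d(y,\Psi(D))\le L_0\varepsilon+(2ML_0\varepsilon/c)^{1/\beta}$. Letting $\varepsilon\downarrow\Delta_R(D')$ proves (8) and (9).

For the converse, write $\operatorname{Gph}H=\{f\le0\}$ with $f$ as in (2). For $t>0$,

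$$\operatorname{Gph}H_{-t}=\{w\mid\max_{v\in B_t}f(w+v)\le0\},$$

so $H_{-t}\in\mathcal M^k$. As $t\downarrow0$, these graphs increase to $\operatorname{int}\operatorname{Gph}H$ and hence converge to $\operatorname{Gph}H$. Thus $D_n:=(\mu,H_{-1/n},X,p+1/n)$ belongs to $\mathcal D^k$ for large $n$ and converges to $D$, while $\Phi(D_n)=F_{-1/n}\subseteq\Phi^\circ$. Upper semicontinuity of $\varphi_Q$ provides points $x_n\in\Phi^\circ\cap\operatorname{cl}Q$ with $\limsup_ng(x_n)\le\varphi(D)$. Any of their cluster points belongs to $\Psi(D)\cap\operatorname{cl}\Phi^\circ$. ■

If $\Psi(D)\neq\emptyset$, then (7) implies condition 1. For many models, (7) in turn follows from the metric regularity condition that is used in [12, 3] for perturbations of $p$ or $\mu$ alone.

**Proposition 3** *Let $\Psi(D)$ be nonempty and bounded. Then (7) holds under the following assumptions.*

*1. $\operatorname{Gph}H=\{f\le0\}$, where $f(x,\cdot)$ is convex for all $x$. For each $R$, the function $f$ is Lipschitzian on $B_R\times B_\rho$ with a constant bounded by a polynomial in $\rho$.*

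*2. $\mu$ has a density whose product with every polynomial is bounded.*

*3. For each $\bar x\in\Psi(D)$ there are $\bar z$ and $L>0$ such that $f(\bar x,\bar z)<0$ and*

$$d(x,\Phi(\mu,H,X,q))\le L\max\{q-\mu(H(x)),0\}$$

*for all $x\in X$ near $\bar x$ and all $q$ near $p$.*

**Proof.** By compactness it suffices to verify (7) near one $\bar x\in\Psi(D)$. Choose $\gamma>0$ and a bounded neighbourhood $U$ of $\bar x$ on which $f(\cdot,\bar z)\le-\gamma$. For $j\ge1$, let $M_j>0$ be a Lipschitz constant of $f$ on $(U+B_1)\times B(\bar z,j+1)$, of polynomial growth in $j$.

Fix $x\in U$ and $t\in(0,1]$, and put $S:=\{z\mid|\sigma(x,z)|\le t\}$. Since $f$ vanishes on the boundary of the graph, $|f(x,\cdot)|\le\eta:=M_jt$ on $S\cap B(\bar z,j)$. Let

$$K:=\{z\in B(\bar z,j)\mid f(x,z)\le\eta\},\qquad\theta:=1-2\eta/\gamma.$$

If $\theta>0$, convexity gives $f(x,\cdot)\le\theta\eta-2\eta<-\eta$ on the subset $\bar z+\theta(K-\bar z)$ of $K$. Hence

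$$\operatorname{vol}(S\cap B(\bar z,j))\le(1-\theta^s)\operatorname{vol}K\le2s\gamma^{-1}M_j\,t\operatorname{vol}B_j.$$

The resulting bound is trivial if $\theta\le0$. Multiply it by the supremum of the density on $\{j-1\le\|z-\bar z\|\le j\}$ and sum over $j$. This gives $\mu(S)\le Ct$ with $C$ independent of $x$ and $t$, and so $|\mu(H_{\pm t}(x))-\mu(H(x))|\le Ct$ on $U$.

If $t$ is small and $x\in F_t$ is near $\bar x$, then $\mu(H(x))\ge p-(C+1)t$. Assumption 3 provides $x'\in X\cap U$ with $\mu(H(x'))\ge p+(C+1)t$ and $\|x'-x\|\le2L(C+1)t$. This point lies in $F_{-t}$. ■

For instance, consider a system $\Xi x\le\xi$ in which $z=(\Xi,\xi)$ has a nondegenerate normal distribution. Let $g$ be locally Lipschitzian and let the solution set be nonempty and bounded. Then metric regularity with respect to $p$ at the solutions already implies (8) for perturbations of all four data.

### 3.2 Stability for convex original data

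For convex original data, a single condition decides whether the program is stable.

**Theorem 4** *Let $D\in\mathcal D^c$, and suppose that*

*1. there is $\hat x\in X\cap\operatorname{int}\operatorname{dom}H$ with $\mu(\operatorname{int}H(\hat x))>p$.*

*Then $\Psi$ is closed and $\varphi$ is upper semicontinuous at $D$. For each $R>\|\hat x\|$ there are $L,\varepsilon_0>0$ such that every $D'\in\mathcal D^k$ with $\Delta:=\Delta_R(D')<\varepsilon_0$ satisfies*

$$\Phi(D)\cap B_R\subseteq\Phi(D')+B_{L\Delta},\qquad\Phi(D')\cap B_R\subseteq\Phi(D)+B_{L\Delta}.\tag{10}$$

*2. Suppose further that $\emptyset\ne\Psi(D)\subseteq Q\subseteq B_R$ with $Q$ open.*

*Then $\Psi_Q$ is upper semicontinuous and $\varphi_Q$ is continuous at $D$. Estimate (8) holds if $g$ is locally Lipschitzian, and (9) holds if $g$ also satisfies the growth condition of Theorem 2.*

*3. Suppose further that $g$ is convex.*

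*Then $\Psi(D')=\Psi_Q(D')$ and $\varphi(D')=\varphi_Q(D')$ for all $D'$ near $D$ with convex $Y$ and $\operatorname{Gph}G$. No concavity of $\nu$ is required.*

*Conversely, suppose that condition 1 fails. Then there are $D_n\to D$ in $\mathcal D^c$ with $\Phi(D_n)=\emptyset$. If $\mu$ is not a Dirac measure, they can be chosen to differ from $D$ in the random set mapping only.*

**Proof.** By [10, Th. 6.8], a pair $(x,z)$ lies in the relative interior of the convex set $\operatorname{Gph}H$ exactly if $x$ and $z$ lie in the relative interiors of $\operatorname{dom}H$ and $H(x)$. If the latter two sets have interior points, the graph lies in no hyperplane. Hence $H^\circ(x)=\operatorname{int}H(x)$ for $x\in\operatorname{int}\operatorname{dom}H$, and $H^\circ(x)=\emptyset$ otherwise. Condition 1 therefore says that $\Phi^\circ$ contains a point $\hat x$.

We first prove an error bound by moving towards $\hat x$, as is done for the level $p$ in [12]. Choose $\gamma>0$ with $\hat x\in F_{-\gamma}$, and put

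$$a:=\frac{2|r|(p/2)^{r-1}}{p^r-(p+\gamma)^r},\qquad t_0:=\min\{p/2,1/a\}.$$

The mean value theorem gives $a\ge2/\gamma$. Let $0<t\le t_0$, $x\in F_t$, $\lambda:=at$ and $x_\lambda:=(1-\lambda)x+\lambda\hat x\in X$. Since $\sigma$ is convex and $(1-\lambda)t-\lambda\gamma\le-t$,

$$(1-\lambda)H_t(x)+\lambda H_{-\gamma}(\hat x)\subseteq H_{-t}(x_\lambda).$$

The left-hand side is a countable union of compact sets, so (1) applies and gives

$$\begin{aligned}\mu^r(H_{-t}(x_\lambda))&\le(1-\lambda)(p-t)^r+\lambda(p+\gamma)^r\\&\le(p-t)^r-\lambda\big(p^r-(p+\gamma)^r\big)\\&=(p-t)^r-2t|r|(p/2)^{r-1}\ \le\ (p+t)^r.\end{aligned}$$

We have shown that

$$(1-at)F_t+at\,\hat x\subseteq F_{-t}\qquad(0<t\le t_0).\tag{11}$$

Set $\varepsilon_0:=t_0/\kappa$ and $L:=1+2Ra\kappa$. Let $\Delta<\varepsilon<\varepsilon_0$ and $t:=\kappa\varepsilon$. If $x\in\Phi(D)\cap B_R$, then $x_\lambda\in F_{-t}\cap B_R$ and $\|x_\lambda-x\|\le2Rat$, so (5) gives $d(x,\Phi(D'))\le L\varepsilon$. If $y\in\Phi(D')\cap B_R$, then (4) provides $x\in F_t$ with $\|x-y\|\le\varepsilon$. Now $x_\lambda\in\Phi(D)$ by (11), and

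$$\|x_\lambda-y\|\le\varepsilon+\lambda\|\hat x-y\|\le L\varepsilon.$$

Letting $\varepsilon\downarrow\Delta$ proves (10). In particular, $\Phi(D_n)\to\Phi(D)$ whenever $D_n\to D$. Approximating each point of $\Phi(D)$ shows that $\varphi$ is upper semicontinuous, and closedness of $\Psi$ follows as in Theorem 2.

Under condition 2, relation (11) implies (7) on every bounded neighbourhood of $\Psi(D)$, and hence also condition 1 of Theorem 2. That theorem gives the second statement.

Suppose that the third statement is false. Then there are $D_n\to D$, with convex deterministic sets and convex graphs, and points $y_n\in\Phi(D_n)\setminus\operatorname{cl}Q$ with $g(y_n)\le\varphi_Q(D_n)$. For large $n$ there is $x_n\in\Psi_Q(D_n)\subseteq Q$. The segment $[x_n,y_n]$ meets the boundary of $Q$ at some $u_n$, and $g(u_n)\le\varphi_Q(D_n)\to\varphi(D)$. Choose $\varepsilon_n>\Delta_R(D_n)$ with $\varepsilon_n\to0$. The set $C(D_n,\varepsilon_n)$ is defined through the original measure $\mu$, so it is convex by (1) for large $n$ and contains $u_n$. By (4), a cluster point of $(u_n)$ belongs to $\Phi(D)$, and hence to $\Psi(D)$. It also lies on the boundary of $Q$, a contradiction.

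For the converse, assume that $\Phi^\circ=\emptyset$. We use two well-known consequences of (1). First, $\operatorname{supp}\mu$ is convex, as one sees by applying (1) to small balls. Second, a hyperplane $P$ that does not contain $\operatorname{supp}\mu$ has measure zero. Indeed, take a closed ball $K$ of positive measure disjoint from $P$. If $\mu(P)>0$, then all sets $(1-\lambda)P+\lambda K$ have measure at least $\min\{\mu(P),\mu(K)\}$. This is impossible, because they are pairwise disjoint along a sufficiently fast sequence $\lambda\downarrow0$.

Suppose first that $\operatorname{Gph}H$ has interior points. Then the mappings $H_{-1/n}$ have convex graphs, nonempty for large $n$, and converge to $H$. Assume that $K:=H_{-1/n}(x)$ has measure at least $p$ for some $x\in X$. We have $\{z\mid d(z,K)<1/n\}\subseteq H^\circ(x)$ and $\mu(H^\circ(x))\le p$. Thus $\mu(K)=p$, and the open set $\{0<d(\cdot,K)<1/n\}$ misses $\operatorname{supp}\mu$. But since $0<p<1$, the function $d(\cdot,K)$ takes both the value zero and a positive value on the connected set $\operatorname{supp}\mu$. This contradiction shows that $\Phi(\mu,H_{-1/n},X,p)=\emptyset$.

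Otherwise, $\operatorname{Gph}H$ lies in a hyperplane. Choose distinct $z^1,z^2\in\mathbb R^s$, both in $\operatorname{supp}\mu$ if $\mu$ is not a Dirac measure. There are rotations $U_n\to I$ such that the normals $(a_n,b_n)\in\mathbb R^m\times\mathbb R^s$ of the rotated hyperplanes satisfy $\langle b_n,z^1-z^2\rangle\ne0$. Define $\operatorname{Gph}G_n:=U_n\operatorname{Gph}H$. Then $G_n\to H$, and each $G_n(x)$ lies in a hyperplane of $\mathbb R^s$ with normal $b_n$. If $\mu$ is not a Dirac measure, it follows that $\mu(G_n(x))=0$ for all $x$. If it is, we obtain the same conclusion after replacing $\mu$ by nondegenerate normal distributions converging to it. ■

If $\mu$ has a density, boundaries of convex sets are null, and condition 1 reduces to the constraint qualification of [3]. Theorems 6 and 8 of [3] then follow by fixing three of the data. Examples 5 and 7 of [3] show that the density cannot simply be omitted from those theorems. In both examples $\mu(\operatorname{int}H(x))=0$ for all $x$, so condition 1 fails.

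The constants in (10) depend only on $r,p,\gamma,R$ and $k$, and not on the dimensions. By (3), the estimates (8) and (10) depend on $\tau(G,H)$ through $\omega$. As $t\downarrow0$, the order of $\omega(t)$ is

- $t$ if $\mu$ has bounded support,
- $t\exp\sqrt{2\log(1/t)}$ for the standard normal distribution,
- $(\log(1/t))^{-\alpha}$ if $T(\rho)$ has order $\rho^{-\alpha}$, as for Student and Pareto distributions.

The following example shows that $\omega$ cannot be replaced by any $o(\omega)$, even for convex perturbations of $H$ alone. Since $\omega(t)/t\to\infty$ for unbounded support, an $r$-concave measure guarantees a Lipschitz estimate in $\tau$ exactly if its support is bounded.

**Example 1** Let $\mu$ be any $r$-concave measure that is not a Dirac measure. After renumbering the coordinates, choose $c$ strictly between two values of $z_1$ on $\operatorname{supp}\mu$. For each of the two signs, put $W(u):=\mu\{\pm(z_1-c)\le u\}$ and consider

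$$g(x)=x_1+x_2,\quad X=\mathbb R^2_+,\quad p=W(0),\quad\operatorname{Gph}H=\{x_1\ge0,\ \pm(z_1-c)\le x_2\}.$$

Then $p\in(0,1)$, $\Psi(D)=\{0\}$ and $\varphi(D)=0$, and all assumptions of Theorem 4 hold. As $W^r$ is finite and convex near $0$, there is $M\ge1$ with $W(u)\le p+Mu$ for all $u\ge0$ and both signs.

Given $t\in(0,1)$, put $h:=\omega(t)/2$ and $\rho:=\log(h/t)$. Then $T(\rho)\ge2h$. For $\rho\ge0$ this follows from $te^\rho<\omega(t)$, and for $\rho<0$ from $T(\rho)=1$. Choose the sign so that $\mu\{\pm(z_1-c)\le0,\ \|z\|>\rho\}\ge h$, and define the convex perturbation

$$\operatorname{Gph}G:=\operatorname{Gph}H\cap\{x_1\ge h(\|z\|-\rho+1)\}.$$

The projection of a point of $B_b$ onto $\operatorname{Gph}H$ has norm at most $b+|c|$. Increasing its coordinate $x_1$ by $h\max\{b+|c|+1-\rho,0\}$ leads into $\operatorname{Gph}G$. Hence

$$\tau(G,H)\le h\int_0^\infty\max\{b+|c|+1-\rho,0\}e^{-b}db\le Ct,\qquad C:=e^{|c|+1}.$$

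Let $x$ be feasible for the perturbed program. If $x_1\le h$, then $\|z\|\le\rho$ on $G(x)$, so $p\le W(x_2)-h$ and $x_2\ge h/M$. In every case $g(x)\ge h/M$. Using $\omega(Ct)\le C\omega(t)$, we obtain

$$\varphi(\mu,G,X,p)-\varphi(D)\ge\frac{\omega(t)}{2M}\ge\frac{\omega(\tau(G,H))}{2MC}.$$

One of the two signs occurs along a sequence $t\downarrow0$, and the corresponding program is the required example.

The next example shows that convexity in only one of the variables $x,z$ does not suffice for the perturbations. It also shows that (2) cannot be weakened to separate quasiconvexity.

**Example 2** Let $m=s=1$, $X=[-1,1]$, $\operatorname{Gph}H=[-1,1]^2$ and $p=1/2$, and let $\mu$ be uniform on $[-1,1]$. Condition 1 of Theorem 4 holds. Define $\operatorname{Gph}G_n:=\{f_n\le0\}$, where $f_n(x,z)$ is one of

$$\max\{|z-\sin nx|,|x|-1\},\qquad\max\{|x-\sin nz|,|z|-1\},\qquad\min\{d((x,z),A_n),\eta_n\}.$$

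Here the $A_n\to[-1,1]^2$ are finite sets in which any two points differ by more than $2\eta_n>0$ in both coordinates. The first function is convex in $z$, and the second is convex in $x$. The third is quasiconvex in each variable, since a line parallel to an axis meets at most one of the discs $B(w,\eta_n)$, $w\in A_n$. In all three cases $G_n\to H$, but every $G_n(x)$ is finite. All perturbed programs are therefore infeasible.

## 4 Appendix

A closed convex set that comes within $\varepsilon$ of every point of $B(w,\varepsilon)$ contains $w$. This is a form of Rådström's cancellation law. We need a counterpart for separate convexity, where separation by hyperplanes is unavailable.

The underlying phenomenon is known from the theory of directionally convex hulls. In the plane it appears in the four-point configuration of Aumann and Hart [1], also associated with Tartar. Stable configurations in higher dimensions and the stability of hulls of matrix sets were studied by Matoušek and Plecháč [9] and by Kirchheim [6]. The idea of maximizing $f$ over an auxiliary compact set comes from that theory. The version below gives an explicit constant that is independent of the dimension and of optimal order in $k$, and it uses only (2).

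**Lemma 5** *Let $\mathbb R^n=E_1\oplus\dots\oplus E_k$ be an orthogonal decomposition. Write $w=(w_1,\dots,w_k)$ accordingly, and put $|w|:=\max_i\|w_i\|$. Let $f:\mathbb R^n\to\mathbb R$ be continuous and satisfy (2), let $Z:=\{f\le0\}$, and let $\varepsilon>0$. Suppose that for each $u$ with $|u-\bar w|\le5k\varepsilon$ there is $y\in Z$ with $|y-u|\le\varepsilon$. Then $\bar w\in Z$.*

*In particular, $\bar w\in Z$ if $d(u,Z)\le\varepsilon$ for all $u\in B(\bar w,5k^{3/2}\varepsilon)$.*

**Proof.** After translation and scaling, $\bar w=0$ and $\varepsilon=1$. Put $\lambda:=1+1/k$ and $a_i:=2k\lambda^{i-1}-k$. These numbers increase, and

$$a_1=k,\qquad a_{i+1}=\lambda a_i+1,\qquad a_{k+1}<(2e-1)k<5k.$$

Let $\Omega$ be the set of all $w$ for which some permutation $\pi$ of $\{1,\dots,k\}$ gives $\|w_{\pi(i)}\|\le a_i$ for all $i$. This set is compact and contains $0$. Let $w$ maximize $f$ on $\Omega$, and renumber the subspaces so that $\|w_i\|\le a_i$ for all $i$.

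Since $|\lambda w|\le5k$, there is $y=\lambda w+\zeta\in Z$ with $|\zeta|\le1$. Its components satisfy

$$\|y_i\|\le a_{i+1},\qquad w_i=\tfrac{k}{k+1}\,y_i+\tfrac1{k+1}(-k\zeta_i).$$

We pass from $u^0:=w$ to $u^k=y$ one component at a time. For $j=1,\dots,k$ put

$$u^j:=(y_1,\dots,y_j,w_{j+1},\dots,w_k),\qquad v^j:=(y_1,\dots,y_{j-1},-k\zeta_j,w_{j+1},\dots,w_k).$$

Then $u^j-v^j\in E_j$ and $u^{j-1}=\frac k{k+1}u^j+\frac1{k+1}v^j$. The norms of the components of $v^j$ are bounded, in order, by

$$a_2,\dots,a_j,\ a_1,\ a_{j+1},\dots,a_k.$$

Hence $v^j\in\Omega$ and $f(v^j)\le f(w)$. If $f(u^{j-1})\ge f(w)$, then $f(v^j)\le f(u^{j-1})$, and (2) forces $f(u^j)\ge f(u^{j-1})$. By induction $f(y)\ge f(w)$, and so

$$f(0)\le f(w)\le f(y)\le0.$$

The last assertion follows from $|\cdot|\le\|\cdot\|\le\sqrt k\,|\cdot|$. ■

The factor $5k$ in the first assertion cannot be replaced by $k/(2\pi)$, even for separately convex functions.

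**Example 3** Let $n=k\ge4$, let the $E_j$ be the coordinate axes, and put

$$f(w):=\Big|\operatorname{Re}\prod_{j=1}^k(1+\mathrm iw_j)\Big|=\Big|\cos\sum_{j=1}^k\arctan w_j\Big|\prod_{j=1}^k\sqrt{1+w_j^2}.$$

In each variable, $f$ is the modulus of an affine function, so it is separately convex. Every point of $[-1,1]^k$ lies in an axis-parallel subcube of side $\varepsilon:=2\pi/k$. Along the main diagonal of that subcube, $\sum_j\arctan w_j$ increases by at least $k\varepsilon/2=\pi$, so the subcube contains a zero of $f$. Thus every $u$ with $|u|\le k\varepsilon/(2\pi)$ is within $|\cdot|$-distance $\varepsilon$ of $Z$. Nevertheless, $f(0)=1$.

## References

[1] Aumann, R.J., Hart, S. (1986): Bi-convexity and Bi-martingales. Israel J. Math., **54**, 159–180

[2] Erdoğan, E., Iyengar, G. (2006): Ambiguous Chance Constrained Problems and Robust Optimization. Math. Programming, **107**, 37–61

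[3] Henrion, R. (2003): Perturbation Analysis of Chance-Constrained Programs under Variation of All Constraint Data. Preprint No. 804, Weierstrass Institute, Berlin

[4] Henrion, R., Römisch, W. (1999): Metric Regularity and Quantitative Stability in Stochastic Programs with Probabilistic Constraints. Math. Programming, **84**, 55–88

[5] Henrion, R., Römisch, W. (2004): Hölder and Lipschitz Stability of Solution Sets in Programs with Probabilistic Constraints. Math. Programming, **100**, 589–611

[6] Kirchheim, B. (2001): Deformations with Finitely Many Gradients and Stability of Quasiconvex Hulls. C. R. Acad. Sci. Paris Sér. I Math., **332**, 289–294

[7] Klatte, D. (1994): On Quantitative Stability for Non-isolated Minima. Control Cybernet., **23**, 183–200

[8] Lucchetti, R., Salinetti, G., Wets, R.J.-B. (1994): Uniform Convergence of Probability Measures: Topological Criteria. J. Multivariate Anal., **51**, 252–264

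[9] Matoušek, J., Plecháč, P. (1998): On Functional Separately Convex Hulls. Discrete Comput. Geom., **19**, 105–130

[10] Rockafellar, R.T. (1970): Convex Analysis. Princeton University Press, Princeton

[11] Rockafellar, R.T., Wets, R.J.-B. (1998): Variational Analysis. Springer, Berlin

[12] Römisch, W., Schultz, R. (1991): Stability Analysis for Stochastic Programs. Ann. Oper. Res., **30**, 241–266

[13] Salinetti, G. (1983): Approximations for Chance-Constrained Programming Problems. Stochastics, **10**, 157–179

[14] Tian, L., Royset, J.O. (2025): Approximating Rockafellians Mitigate Distributional Perturbations: Discontinuous Integrands and Chance-Constrained Applications. arXiv:2507.15801

[15] van Ackooij, W., Morales-Poblete, D., Pérez-Aros, P., Villacís, D. (2025): Approximating Inequality Systems within Probability Functions: Studying Implications for Problems and Consistency of First-Order Information. Preprint, Optimization Online

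[16] Vogel, S., Lachout, P. (2003): On Continuous Convergence and Epi-convergence of Random Functions. Part II: Sufficient Conditions and Applications. Kybernetika, **39**, 99–118
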